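# A Short Pathwise Proof of the Convergence of Relativistic Adaptive Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyzing an adaptive optimizer requires handling a learning rate that is correlated with the current stochastic gradient. For relativistic adaptive gradient descent (RAD), Lyu et al. do so through a surrogate learning rate and several pages of error estimates. We prove their convergence theorem with one four-line inequality that holds along every trajectory, followed by a single expectation. The proof allows twice their learning rate and needs neither their restriction on the second-order momentum coefficient nor monotonicity of the symplectic factor. Under their hypotheses, it also improves their explicit constant. Their analysis omits momentum and bias correction. Replacing one identity by the convexity of the square extends our proof to the complete algorithm whenever $\beta_1\le\beta_2$. A noiseless example shows that some restriction on $\beta_1$ is necessary.

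## I. Introduction

Deep reinforcement learning (RL) relies on adaptive gradient methods to solve nonconvex stochastic optimization problems. Kingma and Ba [1] introduced adaptive moment estimation (ADAM), which rescales each coordinate using a moving average of squared gradients. Lyu et al. [2] derived a generalization, relativistic adaptive gradient descent (RAD), from a conformal Hamiltonian system. Their main theorem bounds the average squared gradient norm by an $O(1/N)$ term plus a term controlled by the batch sizes.

The obstacle to such a bound is that the learning rate depends on the current batch, so the update is biased. Zaheer et al. [3] substituted a surrogate rate that is independent of the batch and estimated the resulting error. The proof in [2] takes the same route, which forces $\beta_2$ to be close to one. Barakat and Bianchi [4] incorporated momentum through an energy function, first bounding the momenta and then recovering the gradients. Guo et al. [5] combined a descent lemma with a recursion for the error between momentum and gradient, giving the shortest analysis of this kind that we know. Recently, Ren et al. [6] treated an accelerated variant of RAD with a three-term Lyapunov function. However, the results stated in [4] and [5] do not cover the whole range of learning rates in [2].

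An older approach treats a stochastic gradient as a gradient with an arbitrary error and takes expectations only at the end. Friedlander and Schmidt [7] and Ghadimi et al. [8] argue in this way for methods with large batches. Its key step is to complete a square, and Guo et al. [5] already perform that step with adaptive weights. We borrow this step and claim no novelty for it.

This paper shows that the theorem of [2] needs nothing more. Our contributions are the following:

1. We prove that theorem under weaker hypotheses, without a surrogate rate, an auxiliary recursion, or a condition relating the largest and smallest learning rates. Appendices A and B contain the entire proof.
2. We extend the argument to RAD with momentum and bias correction, a case asserted without proof in [2]. One convexity inequality replaces both the error recursion of [5] and the passage from momenta to gradients in [4].
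3. We show that the bound fails when $\beta_1$ is too close to one, however small the learning rate is.

Section II fixes the setting, and Section III states the main result. Section IV treats momentum and bias correction, and Section V concludes. All proofs are in the appendix.

## II. Preliminaries

This section recalls the optimization problem and the algorithm. Products, quotients, powers, and inequalities of vectors are element-wise, so that $\langle a,g^2\rangle=\sum_i a_ig_i^2$.

### A. Nonconvex stochastic optimization

We consider
$$\min_{\theta\in\mathbb R^n}J(\theta)=\mathbb E_{x\sim\mathcal P}\{\mathcal L(x,\theta)\},$$
with an optimal solution $\theta^*$, and write $\Delta=J(\theta_0)-J(\theta^*)$. At iteration $k$, a batch $\mathcal B_k$ of $B_k$ samples is drawn from $\mathcal P$. The samples are independent of each other and of the past. The stochastic gradient, the true gradient, and the noise are
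$$g_k=\frac1{B_k}\sum_{x\in\mathcal B_k}\nabla\mathcal L(x,\theta_k),\qquad G_k=\nabla J(\theta_k),\qquad \xi_k=g_k-G_k .$$

### B. Relativistic adaptive gradient descent

The first-order RAD has a learning rate $\alpha>0$, a speed coefficient $\delta>0$, momentum coefficients $0\le\beta_1<1$ and $0<\beta_2<1$, and symplectic factors $0<\zeta_k\le1$. Starting from $v_0=y_0=0$, it iterates
$$
\begin{aligned}
v_{k+1}&=\beta_1v_k+(1-\beta_1)g_k,\\
y_{k+1}&=\beta_2y_k+(1-\beta_2)g_k^2,\\
\theta_{k+1}&=\theta_k-a_kv_{k+1},\qquad a_k=\frac{\alpha c_k}{\sqrt{\delta^2y_{k+1}+\zeta_k}} .
\end{aligned}\tag{1}
$$
Without bias correction, $c_k=1$. With bias correction, as in [2, Algorithm 3],
$$c_k=\frac{\sqrt{1-\beta_2^{k+1}}}{1-\beta_1^{k+1}} .$$
Finite schedules $\{\zeta_k\}$ and $\{B_k\}$ are continued by their last values.

## III. Convergence analysis of RAD

This section establishes the main theorem of [2] under the three assumptions made there.

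**Assumption 1.** For every $x$, the map $\nabla\mathcal L(x,\cdot)$ is $L$-Lipschitz.

**Assumption 2.** For all $x$, $\theta$, and $i$, we have $|[\nabla\mathcal L(x,\theta)]_i|\le M$.

**Assumption 3.** For all $\theta$ and $i$, the variance of $[\nabla\mathcal L(x,\theta)]_i$ under $x\sim\mathcal P$ is at most $\sigma_i^2$.

Put $\sigma^2=\sum_i\sigma_i^2$ and $C=\sqrt{\delta^2M^2+1}$. Each assumption yields one elementary estimate.

**Corollary 1.** *For all $\theta,d\in\mathbb R^n$ and $k\ge0$,*
$$J(\theta+d)-J(\theta)\le\langle\nabla J(\theta),d\rangle+\frac L2\|d\|^2,\tag{2}$$
$$\frac{\alpha c_k}{C}\le a_k\le\frac{\alpha c_k}{\sqrt{\zeta_k}},\tag{3}$$
$$\mathbb E\|\xi_k\|^2\le\frac{\sigma^2}{B_k}.\tag{4}$$

Our goal is the bound
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\nabla J(\theta_k)\|^2\le K\left(\frac{\Delta}{\alpha N}+\frac{\sigma^2}{2N}\sum_{k=0}^{N-1}\frac1{B_k\sqrt{\zeta_k}}\right),\tag{5}$$
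with $K$ independent of $N$. Theorem 1 of [2] gives (5) for $\beta_1=0$ and $c_k=1$, provided that
$$\zeta_0\le\zeta_1\le\cdots,\qquad \alpha\le\frac{\sqrt{\zeta_0}}{2L},\qquad \beta_2\ge1-\frac{\zeta_0}{16M^2\delta^2}.\tag{6}$$
Its statement leaves $K$ inside an $O(\cdot)$. The following theorem therefore contains it.

**Theorem 1.** *Let $\beta_1=0$ and $c_k=1$. If $\alpha\le\sqrt{\zeta_k}/L$ for all $k<N$, then (5) holds with $K=2C$, for every $\beta_2$ and every sequence of batch sizes.*

The proof rests on the identity
$$g_k^2-2G_kg_k=\xi_k^2-G_k^2.\tag{7}$$
Each term on the right has a fixed sign. The random rate $a_k$ can thus be replaced by its upper bound in front of $\xi_k^2$ and by its lower bound in front of $G_k^2$. Its correlation with the batch never enters.

The appendix of [2] obtains the explicit value $K=2\sqrt{\delta^2\beta_2M^2+1}$. This form of the result also follows, with room to spare.

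**Corollary 2.** *Let $\beta_1=0$ and $c_k=1$, and assume (6). Then (5) holds with*
$$K=\frac43C\le\frac{\sqrt{17}}3\sqrt{\delta^2\beta_2M^2+1}<2\sqrt{\delta^2\beta_2M^2+1}.$$

**Remark 1.** The closest earlier argument is [5, Lemma 3], which also uses (7). It carries the curvature term and a negative quadratic term separately, estimates them by the largest and smallest rates, and then balances the two. For RAD, this requires $\alpha\le\zeta_0/(2CL)$. That threshold is smaller than the one in (6) by the factor $\sqrt{\zeta_0}/C$, which is below $10^{-8}$ for the schedule recommended in [2]. We instead use $La_k\le1$ in each coordinate before estimating the rates. The change is small, but it removes the balancing step and the restriction together. What remains is the argument for ordinary gradient descent with errors [7], plus one use of (3).

## IV. Momentum and bias correction

This section carries the same proof over to the complete algorithm and then shows its limit. We write $\gamma=1-\beta_1$.

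### A. Descent from convexity

The momentum update can be written as $v_{k+1}-\gamma G_k=\beta_1v_k+\gamma\xi_k$. The right side is a convex combination, so
$$(v_{k+1}-\gamma G_k)^2\le\beta_1v_k^2+\gamma\xi_k^2.\tag{8}$$
For $\beta_1=0$, equality holds and this is (7). In general, expanding (8) produces the same two signed squares, together with momentum terms that telescope. We collect the latter in the energy
$$H_k=J(\theta_k)+\frac{\beta_1}{2\gamma}\langle a_k,v_k^2\rangle,$$
a variant of the one used by Barakat and Bianchi [4].

**Lemma 1.** *If*
$$\beta_1\frac{a_{k+1}}{a_k}+\gamma La_k\le1,\tag{9}$$
*then $2(H_{k+1}-H_k)\le\langle a_k,\xi_k^2-\gamma G_k^2\rangle$.*

The true gradient appears directly in this inequality, so it only remains to check (9).

**Theorem 2.** *Let $\beta_1\le\beta_2$, let $\{\zeta_k\}$ be nondecreasing, and let $\alpha\le\sqrt{\zeta_0}/(2L)$. Then (5) holds with*
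$$K=\frac{2C}{1-\beta_1}\quad\text{without bias correction},\qquad K=\frac{2C}{(1-\beta_1)^{3/2}(1-\beta_2)^{1/2}}\quad\text{with it.}$$

The condition $\beta_1\le\beta_2$ includes the usual choice $(0.9,0.999)$. In both theorems, the left side of (5) tends to zero whenever $\alpha$ is fixed and $\sum_{k<N}1/(B_k\sqrt{\zeta_k})=o(N)$.

### B. Divergence under excessive momentum

The conditions (6) do not involve $\beta_1$. One may therefore ask whether they give (5) for the complete algorithm with every $\beta_1$. They do not.

**Theorem 3.** *Fix $L,M,\alpha,\delta>0$, $\beta_2\in(0,1)$, and a nondecreasing sequence $\{\zeta_k\}$ in $(0,1]$. For every $\beta_1<1$ sufficiently close to one, there is a function $J:\mathbb R\to\mathbb R$ with the following properties. It has a global minimizer, $J'$ is $L$-Lipschitz, and $|J'|\le M$. RAD with bias correction and exact gradients satisfies*
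$$J(\theta_k)\to\infty,\qquad\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}J'(\theta_k)^2>0 .$$

Here $\sigma=0$, so (5) fails for every constant $K$.

**Remark 2.** The construction combines periodic gradients, as used by Reddi et al. [9], with interpolation of an objective along a prescribed trajectory, as used by Toint [10]. The example in [10] has a smoothness constant of order $1/\alpha$, whereas here $\alpha L$ may be arbitrarily small. Theorems 1 and 2 do not depend on this construction.

## V. Conclusion

This paper derives the convergence theorem of RAD by completing one square along each trajectory. The argument needs fewer hypotheses than the original and improves its constant under the original ones. By convexity, it also covers momentum and bias correction for $\beta_1\le\beta_2$, while no such bound holds for all $\beta_1$. We have not determined the exact admissible region of $(\beta_1,\beta_2)$. We also have not treated the second-order variant of RAD, which lies outside the theorem of [2].

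## Appendix

### A. Proof of Corollary 1

Assumption 2 permits differentiation under the expectation, so $\nabla J=\mathbb E\{\nabla\mathcal L\}$. This map is $L$-Lipschitz by Assumption 1, and integrating it from $\theta$ to $\theta+d$ gives (2).

By Assumption 2, each $y_{k+1,i}$ is a convex combination of numbers in $[0,M^2]$. Hence $\zeta_k\le\delta^2y_{k+1}+\zeta_k\le C^2$, which gives (3). Any initial value $0\le y_0\le M^2$ would serve equally well.

Given the past, $\xi_k$ is the mean of $B_k$ independent centered vectors. Each has mean squared norm at most $\sigma^2$ by Assumption 3, which gives (4). ∎

### B. Proof of Theorem 1

Here $\theta_{k+1}-\theta_k=-a_kg_k$, and $La_k\le1$ by (3). Using (2), then $La_k\le1$, then (7), and finally (3), we obtain
$$
\begin{aligned}
2\big(J(\theta_{k+1})-J(\theta_k)\big)&\le\langle a_k,\;La_kg_k^2-2G_kg_k\rangle\\
&\le\langle a_k,\;g_k^2-2G_kg_k\rangle\\
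&=\langle a_k,\;\xi_k^2-G_k^2\rangle\\
&\le\frac{\alpha}{\sqrt{\zeta_k}}\|\xi_k\|^2-\frac\alpha C\|G_k\|^2 .
\end{aligned}\tag{10}
$$
The left sides for $k<N$ sum to at least $-2\Delta$. Taking the expectation of the sum and using (4) gives
$$\frac\alpha C\sum_{k=0}^{N-1}\mathbb E\|G_k\|^2\le2\Delta+\alpha\sigma^2\sum_{k=0}^{N-1}\frac1{B_k\sqrt{\zeta_k}}.\tag{11}$$
This is (5) with $K=2C$. ∎

### C. Proof of Corollary 2

Under (6) we have $La_k\le\frac12$. The second line of (10) therefore discards at least $\frac12\langle a_k,g_k^2\rangle\ge\frac{\alpha}{2C}\|g_k\|^2$. Since $g_k$ has conditional mean $G_k$, we have $\mathbb E\|g_k\|^2\ge\mathbb E\|G_k\|^2$. Keeping the discarded term thus multiplies the left side of (11) by $\frac32$, which gives $K=\frac43C$.

Finally, (6) gives $\delta^2(1-\beta_2)M^2\le\frac1{16}$, so $C^2\le\frac{17}{16}(\delta^2\beta_2M^2+1)$. ∎

### D. Proof of Lemma 1

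Using (2), (8), and (9) in turn, we obtain
$$
\begin{aligned}
2\gamma\big(J(\theta_{k+1})-J(\theta_k)\big)&\le\langle a_k,\;\gamma La_kv_{k+1}^2-2\gamma G_kv_{k+1}\rangle\\
&\le\langle a_k,\;\beta_1v_k^2-(1-\gamma La_k)v_{k+1}^2+\gamma\xi_k^2-\gamma^2G_k^2\rangle\\
&\le\beta_1\langle a_k,v_k^2\rangle-\beta_1\langle a_{k+1},v_{k+1}^2\rangle+\gamma\langle a_k,\xi_k^2-\gamma G_k^2\rangle .
\end{aligned}
$$
Dividing by $\gamma$ and rearranging gives the claim. ∎

### E. Proof of Theorem 2

We first check (9). Since $y_{k+2}\ge\beta_2y_{k+1}$ and $\zeta_{k+1}\ge\zeta_k$, the definition of $a_k$ and (3) give
$$\frac{a_{k+1}}{a_k}\le\frac{c_{k+1}}{c_k\sqrt{\beta_2}},\qquad La_k\le\frac{c_k}2.\tag{12}$$
Without bias correction, the left side of (9) is therefore at most $\sqrt{\beta_1}+\frac{1-\beta_1}2\le1$.

With bias correction, fix $k$ and put
$$u=\frac{\gamma}{\sqrt{1-\beta_1^{k+1}}}\in[\gamma,1],\qquad\rho(b)=\frac{b(1-b^{k+1})}{1-b^{k+2}}=1-\frac1{1+b+\dots+b^{k+1}} .$$
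Since $\beta_1\le\beta_2$, we have $\gamma c_k\le u$ and $\rho(\beta_1)\le\rho(\beta_2)$. Hence (12) gives $\gamma La_k\le u/2$ and
$$\beta_1\frac{a_{k+1}}{a_k}\le\frac{\rho(\beta_1)}{\sqrt{\rho(\beta_2)}}\le\sqrt{\rho(\beta_1)}=\sqrt{\frac{\beta_1}{\beta_1+u^2/\gamma}}\le\frac{\sqrt{\beta_1}}{\beta_1+u}\le1-\frac u2 .$$
The third inequality uses convexity of the square, in the form $(\beta_1+u)^2\le\beta_1+\gamma(u/\gamma)^2$. The last one follows from
$$(\beta_1+u)\Big(1-\frac u2\Big)=\frac{1+\beta_1}2+\frac{(u-\gamma)(1-u)}2\ge\sqrt{\beta_1}.$$
Thus (9) holds in both cases.

Now sum the inequality of Lemma 1, using $H_0=J(\theta_0)$ and $H_N\ge J(\theta^*)$. By (3) and (4),
$$\frac{\gamma\alpha}C\sum_{k=0}^{N-1}c_k\,\mathbb E\|G_k\|^2\le2\Delta+\alpha\sigma^2\sum_{k=0}^{N-1}\frac{c_k}{B_k\sqrt{\zeta_k}} .$$
Setting $c_k=1$ gives the first constant. With bias correction, $\sqrt{1-\beta_2}\le c_k\le\gamma^{-1/2}$ gives the second. ∎

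### F. Proof of Theorem 3

*Step 1: the gradients.* Let $\zeta=\lim_k\zeta_k$ and $h(t)=t/\sqrt{\delta^2t^2+\zeta}$. Then $h$ is odd and $h(M)<2h(M/2)$. Take the 1-periodic function equal to $M$ on $[0,\frac13+\varepsilon)$ and to $-M/2$ on $[\frac13+\varepsilon,1)$, and replace its jumps by linear ramps. For small $\varepsilon>0$ and sufficiently steep ramps, the result is a Lipschitz function $\phi$ with $|\phi|\le M$ and
$$\mu=\int_0^1\phi(t)\,dt>0,\qquad\nu=-\int_0^1h(\phi(t))\,dt>0 .$$

Let $P$ be a large integer, and let $0<\gamma\le P^{-2}$. Below, the constants in $O(\cdot)$ are independent of $P$, $k$, and $\beta_1$. The symbol $o(1)$ refers to $k\to\infty$ with $P$ and $\beta_1$ fixed.

For an integer $r$, the sequence $w_k=\phi((k+r)/P)$ has period $P$ and mean $\bar w=\mu+O(1/P)$. The partial sums $S_k=\sum_{j=0}^k(w_j-\bar w)$ are periodic. Choosing $r$ so that the sequence starts just after a minimum of these sums, we have $0\le S_k\le2MP$ for all $k$.

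*Step 2: the trajectory.* Run (1) with $g_k=-w_k$. Put $s_k=\sum_{j=0}^k\beta_1^j$ and $m_k=-v_{k+1}/(1-\beta_1^{k+1})$. Summation by parts gives
$$m_k=\frac1{s_k}\sum_{j=0}^k\beta_1^{k-j}w_j=\bar w+\frac1{s_k}\Big(S_k-\gamma\sum_{j<k}\beta_1^{k-1-j}S_j\Big).$$
Hence $-2MP\gamma\le m_k-\bar w\le2MP/s_k$, where $1/s_k\to\gamma\le P^{-2}$. It follows that $m_k=\mu+O(1/P)+o(1)$. For large $P$, it also follows that $\mu/2\le m_k\le M$ for all $k$. The steps therefore satisfy
$$\frac{\alpha\mu\sqrt{1-\beta_2}}{2C}\le d_k:=\theta_{k+1}-\theta_k=\frac{\alpha\sqrt{1-\beta_2^{k+1}}\;m_k}{\sqrt{\delta^2y_{k+1}+\zeta_k}}\le\frac{\alpha M}{\sqrt{\zeta_0}} .$$

*Step 3: the objective.* Define $J'(\theta_k)=-w_k$, interpolate linearly between consecutive iterates, and set $J'=-w_0$ to the left of $\theta_0$. Then $|J'|\le M$. We have $|w_{k+1}-w_k|=O(1/P)$, and the lower bound on $d_k$ does not depend on $P$. So $J'$ is $L$-Lipschitz for large $P$. By induction, RAD applied to $J$ generates exactly the iterates $\theta_k$. The average of $J'(\theta_k)^2$ tends to the mean of $w_k^2$ over a period, which is at least $\bar w^2>0$.

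*Step 4: growth of the objective.* Since $|w_{k-j}^2-w_k^2|=O(j/P)$ and $\sum_jj\beta_2^j<\infty$, we have $y_{k+1}=w_k^2+O(1/P)+o(1)$. Consequently,
$$J(\theta_{k+1})-J(\theta_k)=-d_k\frac{w_k+w_{k+1}}2=-\alpha\mu h(w_k)+O(1/P)+o(1).$$
Summing over one period gives
$$J(\theta_{k+P})-J(\theta_k)=\alpha\mu\nu P+O(1)+o(1).$$
For large $P$, this shows that $J(\theta_k)\to\infty$. As $d_k$ and $J'$ are bounded, $J(\theta)\to\infty$ as $\theta\to+\infty$. The same holds as $\theta\to-\infty$, because $S_0\ge0$ gives $w_0\ge\bar w>0$. Hence $J$ has a global minimizer. ∎
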